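\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf A Superpolynomial Lower Bound for Iterative Methods}

\vspace{5pt}

{\Large \bf on Well-Conditioned Nonlinear Equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Descent methods for merit functions converge without Lipschitz continuity of derivatives. We show that in this generality good conditioning does not make any deterministic method efficient. We consider equations $G(x)=0$ in $\mathbb{R}^{n}$, where the Jacobian of $G$ and its inverse have norm at most $\kappa$ everywhere. The gap function of such a problem has quadratic growth and no spurious stationary points. Nevertheless, for each fixed $p$ and $\kappa=(\ln n)^{O(p)}$, every deterministic method needs more than $n^{p}$ evaluations of $G$ and all its derivatives, in the worst case, to reduce the residual at all. For $\kappa=n$ the bound is $n^{\Omega(\sqrt{\ln n})}$. The key element is a nonlinear rule for online dimension reduction. It maps $N$ adaptively chosen points of a Hilbert space into a space of dimension $N^{o(1)}$ with distortion $N^{o(1)}$, with no restriction on their mutual distances.
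\end{abstract}

\section{Introduction} \label{sc:1}

A standard way to solve a nonlinear equation or a variational inequality is to minimize a merit (gap) function by a descent method; see e.g. \cite{Fuk92,FP03}. Much of the theory of merit functions is devoted to three properties: the solution is unique, the function bounds the distance to it, and there are no other stationary points. A problem with these properties is usually regarded as suitable for descent methods.

They do suffice for convergence. Konnov \cite{Kon18} proposed an adaptive step-size rule that needs neither a line-search nor Lipschitz continuity of the gradient, and applied it to the gap function of a strongly monotone mapping that is only locally Lipschitz. That paper gives no complexity estimate. One would like to know whether a method can also be \emph{efficient} without any control on the variation of derivatives, and whether monotonicity is needed for this or only the three properties above.

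The natural test case is the equation $G(x)=0$, where $G$ and $G^{-1}$ are Lipschitz with a known constant $\kappa$. It has all three properties with explicit constants, and it is globally strongly regular in the sense of \cite{Rob80}. The known efficiency estimates require more, such as a Lipschitz constant of the Jacobian \cite{Nes07} or monotonicity; see \cite{FP03} and, for a recent method without line-search, \cite{OTL26}.

The known hardness results do not cover this case either. They concern general Lipschitz equations \cite{Sik84}, Brouwer fixed points \cite{HPV89}, or scalar non-smooth functions \cite{KS22,JKLSZ23}. The exponential bounds among them hide the solution in a small set or at the end of a long path. Neither device applies here. Two bijections that agree outside a set map this set onto the same image, so a root cannot be planted by a local change. Besides, the preimage of the segment $[G(x),0]$ is a short path to the solution. Linear systems give a bound of order $n$ for methods that see only values of $G$. We do not know of any earlier superlinear bound for this class.

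In this paper, we prove that \emph{no deterministic method solves such equations in a number of evaluations polynomial in $n$ and $\kappa$} (Theorem \ref{thm:5.1}). This covers any choice of directions and step-sizes, unlimited memory, exact arithmetic, and derivatives of all orders.

The idea is to keep all the values seen by the method in one affine subspace that misses the origin. We must therefore reduce the dimension of the queried points as they arrive, while roughly preserving their distances. A linear projection \cite{JL84} is useless, since the method can find its kernel; cf. \cite{HW13}. Online embeddings were studied in \cite{IMSZ10,NR20,BFT24}. For general metrics, the distortion of a deterministic online embedding into Euclidean space must be polynomial in the number of points \cite{NR20}. The Euclidean embeddings in \cite{IMSZ10,BFT24} have distortion depending on the ratio of the largest distance to the smallest one, which a method can make arbitrarily large. Theorem \ref{thm:4.1} gives subpolynomial dimension and distortion for Euclidean inputs with no dependence on this ratio.

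Several ingredients are borrowed. Extension by partitions of unity follows Whitney's scheme; see \cite{LN05}. The hierarchy of cells resembles that in \cite{AGLP89}, and the recursion over batches is in the spirit of \cite{BS80}. Winding a space into a small ball with a prescribed local metric goes back to \cite{Nas54}. Extension by two shears is Klee's trick \cite{Kle55}; see also \cite{MMMR18}. The new element is a splitting procedure whose losses do not accumulate when many copies of it are applied in series.

Section \ref{sc:2} gives the definitions and the known facts that we use. In Section \ref{sc:3}, we describe and analyze the splitting procedure. We apply it to online dimension reduction in Section \ref{sc:4} and deduce the lower bound in Section \ref{sc:5}. Section \ref{sc:6} shows that a very weak form of monotonicity already restores polynomial complexity.

\section{Basic Preliminaries}\label{sc:2}

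The variational inequality for a mapping $G$ and a closed convex set $D\subseteq \mathbb{R}^{n}$ asks for $x^{*}\in D$ such that $\langle G(x^{*}),x-x^{*}\rangle\geq 0$ for all $x\in D$. Its regularized gap function is
$$
\varphi(x)=\max_{y\in D}\{\langle G(x),x-y\rangle-0.5\|x-y\|^{2}\}.
$$
For a lower bound it suffices to take $D=\mathbb{R}^{n}$. Then the problem is $G(x)=0$, and $\varphi=0.5\|G\|^{2}$. We use the following assumption.

\medskip
{\bf (A1)} {\em The mapping $G:\mathbb{R}^{n}\to\mathbb{R}^{n}$ is infinitely differentiable and}
\begin{equation}\label{eq:2.1}
\kappa^{-1}\|x-x'\|\leq\|G(x)-G(x')\|\leq\kappa\|x-x'\|\quad\forall x,x'\in\mathbb{R}^{n}.
\end{equation}

Then $\|G'(x)\|\leq\kappa$ and $\|G'(x)^{-1}\|\leq\kappa$. The image of $G$ is open and closed, so there is a unique solution $x^{*}$, and
\begin{equation}\label{eq:2.2}
\kappa^{-2}\|x-x^{*}\|^{2}\leq 2\varphi(x)\leq\kappa^{2}\|x-x^{*}\|^{2},\qquad
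\|\nabla\varphi(x)\|^{2}\geq 2\kappa^{-2}\varphi(x).
\end{equation}
In particular, the gradient method of \cite[Section 4]{Kon18}, applied to $\varphi$, converges to $x^{*}$ for every such $G$.

A {\em deterministic method} knows $n$ and $\kappa$ and generates points $x^{0}=0,x^{1},x^{2},\dots$ At $x^{t}$ it receives the germ of $G$, which determines the value and all the derivatives at this point. The next point is an arbitrary function of the germs received so far. Trial points and the final answer are included in the sequence.

Let $H=\ell_{2}$. An {\em $(N,k,K)$-rule} receives points $x^{1},\dots,x^{N}\in H$ one by one and returns vectors $y^{1},\dots,y^{N}\in\mathbb{R}^{k}$, where $y^{t}$ depends only on $x^{1},\dots,x^{t}$. With $x^{0}=0$ and $y^{0}=0$, it must satisfy
\begin{equation}\label{eq:2.3}
K^{-1}\|x^{s}-x^{t}\|\leq\|y^{s}-y^{t}\|\leq\|x^{s}-x^{t}\|,\quad 0\leq s,t\leq N,
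\end{equation}
for \emph{every} input sequence.

Below, $C$ denotes absolute constants that may differ from line to line. We need the following known facts.

\begin{proposition}\label{pro:2.1} \

(a) {\rm \cite{Kir34}} A Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

(b) {\rm \cite[Lemma 2.2]{DG03}} For a uniformly distributed unit vector in $\mathbb{R}^{n}$, the norm of its first $\lceil n/2\rceil$ coordinates is less than $1/2$ with probability at most $\exp(-n/25)$.

(c) {\rm \cite{BDDW08}} For all integers $s,r\geq2$ there is an $m\times r$ matrix $Z$ with $m\leq Cs\ln r$ such that $0.5\|v\|\leq\|Zv\|\leq1.5\|v\|$ for each $v$ with at most $s$ non-zero coordinates.
\end{proposition}

The next mapping winds $H$ onto a small sphere. Locally it shortens only the radial direction. It is the normalized feature mapping of the Drury--Arveson kernel \cite{Arv98}.

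\begin{lemma}\label{lm:2.1}
Let $\varepsilon>0$, $\tau(z)=(\varepsilon^{2}+\|z\|^{2})^{1/2}$, and $\phi_{\varepsilon}(t)=2\varepsilon^{2}t/(2\varepsilon^{2}+t)$. There is a mapping $T_{\varepsilon}:H\to H$ such that $\|T_{\varepsilon}(z)\|=\varepsilon$ and
$$
\|T_{\varepsilon}(z)-T_{\varepsilon}(z')\|^{2}=\phi_{\varepsilon}\left(\|z-z'\|^{2}-(\tau(z)-\tau(z'))^{2}\right)\quad\forall z,z'\in H.
$$
\end{lemma}
{\bf Proof.} Put $u=z/\tau(z)$ and $T_{\varepsilon}(z)=\varepsilon^{2}\tau(z)^{-1}(1,u,u^{\otimes2},\dots)$. This vector lies in the separable Hilbert space $\bigoplus_{j\geq0}H^{\otimes j}$, which we identify with $H$. Let $t\geq 0$ be the argument of $\phi_{\varepsilon}$ above. Summing the geometric series gives
$$
\langle T_{\varepsilon}(z),T_{\varepsilon}(z')\rangle=\frac{\varepsilon^{4}}{\tau(z)\tau(z')-\langle z,z'\rangle}=\frac{\varepsilon^{4}}{\varepsilon^{2}+t/2},
$$
and both assertions follow. \QED

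On $[0,\infty)$, the function $\phi_{\varepsilon}$ is increasing and $1$-Lipschitz, with $\phi_{\varepsilon}(0)=0$. It is also non-decreasing in $\varepsilon$.

\section{The Basic Procedure and Its Properties}\label{sc:3}

Fix integers $q\geq1$ and $B\geq2$, and set
$$
N=B^{q},\qquad \gamma_{i}=20^{\,i-q-2}\quad(i=1,\dots,q),\qquad \eta=\frac{\gamma_{1}}{100\ln(3N)}.
$$
Thus $\gamma_{i}\leq1/400$ and $\eta<10^{-4}$. We suppose that some points have already been embedded.

\medskip
{\bf (A2)} {\em The set $S\subset H$ is finite and contains $0$. The mapping $f:S\to\mathbb{R}^{k}$ satisfies $f(0)=0$ and, for some $K\geq1$,}
$$
K^{-1}\|s-s'\|\leq\|f(s)-f(s')\|\leq\|s-s'\|\quad\forall s,s'\in S.
$$

Put $d(x)={\rm dist}(x,S)$. The procedure turns a new point $x$ into a {\em remainder} $\rho$ that vanishes on $S$. The remainder can then be embedded as if the old points were absent. Given its image $g$, the procedure merges $g$ with an extension of $f$ into one vector $y\in\mathbb{R}^{k}$. It also returns a sparse {\em record} $h$ of the information lost on the way.

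The procedure keeps a list of {\em cells} $c=1,2,\dots$, initially empty and numbered in order of creation. A cell has a center $z_{c}\notin S$ and a rank $i\in\{1,\dots,q\}$. We set
$$
d_{c}=d(z_{c}),\qquad r_{c}=\gamma_{i}d_{c},\qquad\varepsilon_{c}=\eta d_{c},\qquad f_{c}=f(s_{c}),
$$
where $s_{c}$ is a point of $S$ nearest to $z_{c}$. The closed balls about $z_{c}$ of radii $r_{c}$ and $2r_{c}$ are its {\em inner} and {\em outer} balls. Let $u_{bc}$ be the unit vector along $f_{b}-f_{c}$, or zero if $f_{b}=f_{c}$.

Define $\vartheta(t)=\pi/2$ for $t\leq1$ and $\vartheta(t)=0$ for $t\geq2$, with $\ln(\vartheta+1/N)$ affine on $[1,2]$. Put
$$
\theta_{c}(x)=\vartheta(\|x-z_{c}\|/r_{c}),\quad
\tau_{c}(x)=(\varepsilon_{c}^{2}+\|x-z_{c}\|^{2})^{1/2},\quad
T_{c}(x)=T_{\varepsilon_{c}}(x-z_{c}).
$$

\medskip
\noindent {\bf Procedure (SP).} It is applied to a sequence of points $x\in H$, at most $N$ of which lie outside $S$.

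{\em Step 1:} If $x\in S$, set $\rho=0$, $g=0$, $y=f(x)$, $h=0$ and stop.

{\em Step 2:} If $x$ lies in no inner ball, create a cell with center $x$. Its rank is the least $i$ such that fewer than $B$ earlier centers of rank $i$ lie within distance $5\gamma_{i}d(x)$ from $x$.

{\em Step 3:} Set $w_{c}=\sin\theta_{c}(x)\prod_{b<c}\cos\theta_{b}(x)$ and return $\rho=(w_{c}T_{c}(x))_{c}$.

{\em Step 4:} Receive a vector $g\in\mathbb{R}^{k}$ with $\|g\|\leq d(x)$. Set $W_{bc}=w_{b}w_{c}$ and $A=\sum_{b,c}W_{bc}^{2}u_{bc}u_{bc}^{\top}$, and return
$$
y=\sum_{c}w_{c}^{2}f_{c}+(I-A)g,\qquad
h=\Big((d_{c}w_{c})_{c},\ (w_{c}\tau_{c}(x))_{c},\ (W_{bc}\langle u_{bc},g\rangle)_{b,c}\Big).
$$

Here $b$ and $c$ run from $1$ to $N$, and the components for cells not yet created are zero. Thus $h\in\mathbb{R}^{2N+N^{2}}$ and $\rho\in H^{N}$, which we identify with $H$.

After Step 2, the point $x$ lies in an inner ball, so $\cos\theta_{b}(x)=0$ for an existing cell $b$. Hence $\sum_{c}w_{c}^{2}=1$ and $0\preceq A\preceq I$. For the same reason, the formula in Step 3 assigns weight zero to all later cells. In the analysis we may therefore use the final list of cells for every point. If $w_{c}\neq0$, then $x$ lies in the outer ball of $c$. Each point $x$ of this ball satisfies
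\begin{equation}\label{eq:3.1}
|d(x)-d_{c}|\leq 2r_{c}\leq d_{c}/200.
\end{equation}

\begin{lemma}\label{lm:3.1}
The rank in Step 2 is well defined. Each point lies in at most $qB$ outer balls, so $h$ has at most $3q^{2}B^{2}$ non-zero coordinates.
\end{lemma}
{\bf Proof.} To each cell $c$ of rank $i\geq2$ assign $B$ centers of rank $i-1$ within distance $5\gamma_{i-1}d_{c}$ from $z_{c}$. Suppose that cells $b<c$ of rank $i$ share such a center. Then
$$
\|z_{b}-z_{c}\|\leq5\gamma_{i-1}(d_{b}+d_{c})\leq5\gamma_{i-1}(2d_{b}+\|z_{b}-z_{c}\|).
$$
This gives $\|z_{b}-z_{c}\|\leq11\gamma_{i-1}d_{b}<r_{b}$, contrary to Step 2. Hence the numbers $n_{i}$ of cells of rank $i$ satisfy $n_{i-1}\geq Bn_{i}$. Before a cell is created we have $n_{1}<B^{q}$. Therefore $n_{q}<B$, and rank $q$ is admissible.

Next, consider the cells of rank $i$ whose outer balls contain a given point, and let $c$ be the last of them. For any other such cell $b$, (\ref{eq:3.1}) gives $d_{b}\leq1.5d_{c}$, hence $\|z_{b}-z_{c}\|\leq5\gamma_{i}d_{c}$. By Step 2 there are fewer than $B$ such cells $b$. \QED

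\begin{lemma}\label{lm:3.2}
Let {\bf (A2)} hold, and let $s$ be a point of $S$ nearest to $x$. Then
$$
\|\rho\|\leq2\eta d(x),\quad 0.5d(x)\leq\|h\|\leq2d(x),\quad\|y-f(s)\|\leq4d(x),\quad\|y\|\leq6\|x\|.
$$
\end{lemma}
{\bf Proof.} The case $x\in S$ is clear. Otherwise, if $w_{c}\neq0$, then (\ref{eq:3.1}) gives
$$
0.99d(x)\leq d_{c}\leq1.01d(x),\qquad\tau_{c}(x)\leq d(x),\qquad\|s_{c}-x\|\leq2d(x).
$$
The bounds for $\rho$ and $h$ follow. Also, $\|f_{c}-f(s)\|\leq3d(x)$ and $\|(I-A)g\|\leq d(x)$, which gives the third assertion. The last one follows from $\|f(s)\|\leq\|x\|+d(x)$ and $d(x)\leq\|x\|$. \QED

Now take two processed points $x$ and $x'$. Primes mark the quantities related to $x'$, and $\Delta$ denotes differences, e.g. $\Delta y=y-y'$. Set
$$
\delta=\|x-x'\|,\qquad d=\max\{d(x),d(x')\},\qquad\Gamma=(1+1/N)\delta^{2}-\|\Delta\rho\|^{2}.
$$
We call the pair {\em near} if $\delta<d/50$ and {\em far} otherwise.

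\begin{lemma}\label{lm:3.3}
Let {\bf (A2)} hold and $C_{1}=10^{5}$. Then:

(a) $\Gamma\geq0$;

(b) $\|\Delta y\|^{2}+C_{1}^{-1}\|\Delta h\|^{2}\leq\|\Delta g\|^{2}+C_{1}\eta^{-2}\Gamma$;

(c) $\|\Delta g\|^{2}\leq\|\Delta y\|^{2}+C_{1}\|\Delta h\|^{2}$;

(d) for a far pair, $\delta/K\leq\|\Delta y\|+20\|\Delta h\|$;

(e) for a near pair,
$$
\frac{\eta^{2}d^{2}\delta^{2}}{\eta^{2}d^{2}+2\delta^{2}}\leq\|\Delta\rho\|^{2}+C_{1}\|\Delta h\|^{2}.
$$
\end{lemma}

In (b) and (c) the coefficients of $\|\Delta y\|^{2}$ and $\|\Delta g\|^{2}$ are exactly one. Moreover, any stretching in (b) is paid for by a shortening of the remainder, up to the term $\delta^{2}/N$. This will allow the estimates to telescope.

\medskip
\noindent{\bf Proof.} By Lemma \ref{lm:3.2}, $\|\Delta\rho\|\leq4\eta d$. Hence
\begin{equation}\label{eq:3.2}
\Gamma\geq0.75\delta^{2}\quad\mbox{if }\ \delta\geq8\eta d.
\end{equation}

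\textit{Case 1: The pair is far.} \\
Here (\ref{eq:3.2}) applies and gives (a). No outer ball contains both points, since otherwise $\delta\leq4r_{c}\leq d_{c}/100<d/50$. Thus $h$ and $h'$ have disjoint supports. Lemma \ref{lm:3.2} and {\bf (A2)} give
$$
0.5d\leq\|\Delta h\|\leq4d,\qquad\delta/K-10d\leq\|\Delta y\|\leq\delta+10d.
$$
This yields (d), and also (c) because $\|\Delta g\|\leq2d$. Since $d\leq50\delta$, we have
$\|\Delta y\|^{2}+\|\Delta h\|^{2}\leq(501^{2}+200^{2})\delta^{2}\leq\eta^{-2}\Gamma$, which gives (b).

\textit{Case 2: The pair is near.} \\
Now $d(x),d(x')\geq0.98d>0$. Only cells whose outer balls contain $x$ or $x'$ contribute to the sums below. For such cells,
\begin{equation}\label{eq:3.3}
d/2\leq d_{c}\leq2d,\qquad\tau_{c},\tau'_{c}\leq d,\qquad\|f_{b}-f_{c}\|\leq5d.
\end{equation}
Put $o_{c}=w_{c}w'_{c}$, so that $\sum_{c}o_{c}=1-0.5\|\Delta w\|^{2}$. Also put $v=\Delta g$ and
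$$
E=\sum_{c}o_{c}(\Delta\tau_{c})^{2},\qquad\omega=(d^{2}\|\Delta w\|^{2}+E)^{1/2},\qquad R=\langle Av,v\rangle^{1/2}.
$$
We estimate $\Delta\rho$, $\Delta h$, and $\Delta y$ in terms of $\omega$ and $R$.

\textit{The remainder.} Lemma \ref{lm:2.1} gives
\begin{equation}\label{eq:3.4}
\|\Delta\rho\|^{2}=\sum_{c}\varepsilon_{c}^{2}(\Delta w_{c})^{2}+\sum_{c}o_{c}\,\phi_{\varepsilon_{c}}\left(\delta^{2}-(\Delta\tau_{c})^{2}\right).
\end{equation}
Since $\varepsilon_{c}\geq\eta d/2$ and $\phi_{\eta d/2}(\delta^{2})\leq d^{2}$, it follows that
\begin{equation}\label{eq:3.5}
\|\Delta\rho\|^{2}\geq(1-0.5\|\Delta w\|^{2})\phi_{\eta d/2}(\delta^{2})-E\geq\phi_{\eta d/2}(\delta^{2})-\omega^{2}.
\end{equation}
Next we claim that
\begin{equation}\label{eq:3.6}
\eta^{2}\omega^{2}\leq\Gamma.
\end{equation}
If $\delta\geq8\eta d$, this follows from (\ref{eq:3.2}) and $\omega^{2}\leq3d^{2}$. Let $\delta<8\eta d$.

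As a function of $t=\|x-z_{c}\|$, the value $\ln(\theta_{c}+1/N)$ is constant for $t\leq r_{c}$ and has slope at most $\ln(3N)/r_{c}\leq1/(100\varepsilon_{c})$ in absolute value. For $t\geq r_{c}\geq\varepsilon_{c}$, the slope of $\tau_{c}$ is at least $1/\sqrt{2}$. Therefore
$$
|\Delta\ln(\theta_{c}+1/N)|\leq0.03|\Delta\tau_{c}|/(\eta d)\leq0.24,
$$
and hence
$$
|\Delta\theta_{c}|\leq0.04\left(\min\{\theta_{c},\theta'_{c}\}+1/N\right)|\Delta\tau_{c}|/(\eta d).
$$
Using $\theta\leq(\pi/2)\sin\theta$, we obtain
\begin{equation}\label{eq:3.7}
\eta^{2}d^{2}(\Delta\theta_{c})^{2}\leq0.01\left(\sin\theta_{c}\sin\theta'_{c}+N^{-2}\right)(\Delta\tau_{c})^{2}.
\end{equation}
Let $P_{c}=\prod_{b<c}\cos\theta_{b}\cos\theta'_{b}$. Then $o_{c}=P_{c}\sin\theta_{c}\sin\theta'_{c}$ and $P_{c}\cos\Delta\theta_{c}=P_{c+1}+o_{c}$. Here $P_{1}=1$, and the product over all the cells is zero. Summation gives
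$$
\|\Delta w\|^{2}=2\sum_{c}P_{c}(1-\cos\Delta\theta_{c})\leq\sum_{c}P_{c}(\Delta\theta_{c})^{2}.
$$
There are at most $N$ cells and $|\Delta\tau_{c}|\leq\delta$, so (\ref{eq:3.7}) implies
$$
\eta^{2}d^{2}\|\Delta w\|^{2}\leq0.01(E+\delta^{2}/N).
$$
By (\ref{eq:3.4}), $\|\Delta\rho\|^{2}\leq4\eta^{2}d^{2}\|\Delta w\|^{2}+\delta^{2}-E$. Consequently
$\Gamma\geq0.96(E+\delta^{2}/N)\geq\eta^{2}\omega^{2}$. This proves (\ref{eq:3.6}) and (a).

\textit{The record.} Let $\lambda_{1},\lambda_{2},\lambda_{3}$ be the norms of the three blocks of $\Delta h$. Since $\sqrt{o_{c}}$ lies between $w_{c}$ and $w'_{c}$, (\ref{eq:3.3}) gives
$|\Delta(w_{c}\tau_{c})-\sqrt{o_{c}}\,\Delta\tau_{c}|\leq d|\Delta w_{c}|$. Also, $\|\Delta W\|\leq2\|\Delta w\|$ in the Frobenius norm, and
$$
\Delta(W_{bc}\langle u_{bc},g\rangle)=W_{bc}\langle u_{bc},v\rangle+\Delta W_{bc}\langle u_{bc},g'\rangle.
$$
Hence
$$
0.5d\|\Delta w\|\leq\lambda_{1}\leq2d\|\Delta w\|,\quad|\lambda_{2}-\sqrt{E}|\leq d\|\Delta w\|,\quad|\lambda_{3}-R|\leq2d\|\Delta w\|.
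$$
It follows that
\begin{equation}\label{eq:3.8}
\|\Delta h\|^{2}/14\leq\omega^{2}+R^{2}\leq38\|\Delta h\|^{2}.
\end{equation}
Together with (\ref{eq:3.5}), this proves (e).

\textit{The merged vector.} Since $\sum_{c}\Delta(w_{c}^{2})=0$, we have $\Delta y=v-Av+\zeta$, where
$$
\zeta=\sum_{b,c}w_{b}^{2}\,\Delta(w_{c}^{2})(f_{c}-f_{b})-\sum_{b,c}\Delta(W_{bc}^{2})\langle u_{bc},g'\rangle u_{bc}.
$$
The bounds $\sum|\Delta(w_{c}^{2})|\leq2\|\Delta w\|$ and $\sum|\Delta(W_{bc}^{2})|\leq4\|\Delta w\|$ give $\|\zeta\|\leq14\omega$. We also have
$$
|\Delta(w_{c}^{2})|\leq2w_{c}|\Delta w_{c}|+(\Delta w_{c})^{2},
$$
and similarly for $W_{bc}$. Each term of $\zeta$ is parallel to $u_{bc}$, while $R^{2}=\sum W_{bc}^{2}\langle u_{bc},v\rangle^{2}$ and $\|v\|\leq2d$. The Cauchy--Schwarz inequality, applied to the two sums, therefore gives
$$
|\langle\zeta,v\rangle|\leq(10\omega R+10\omega^{2})+(4\omega R+8\omega^{2}).
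$$
Since $\|Av\|\leq R$, we obtain
$$
\left|\,\|\Delta y\|^{2}-\|v-Av\|^{2}\right|\leq56\omega R+232\omega^{2}\leq0.5R^{2}+1800\omega^{2}.
$$
Besides, $\|v\|^{2}-2R^{2}\leq\|v-Av\|^{2}\leq\|v\|^{2}-R^{2}$. Thus
$$
\|v\|^{2}-2.5R^{2}-1800\omega^{2}\leq\|\Delta y\|^{2}\leq\|v\|^{2}-0.5R^{2}+1800\omega^{2}.
$$
The left inequality and (\ref{eq:3.8}) give (c). The right inequality, (\ref{eq:3.8}), and (\ref{eq:3.6}) give (b). \QED

\section{Application to Online Dimension Reduction}\label{sc:4}

We keep the parameters of Section \ref{sc:3}. Take the matrix $Z$ from Proposition \ref{pro:2.1}(c) with $s=6q^{2}B^{2}$ and $r=2N+N^{2}$. It has $m\leq Cq^{2}B^{2}\ln N$ rows. By Lemma \ref{lm:3.1}, any two records satisfy
\begin{equation}\label{eq:4.1}
0.5\|\Delta h\|\leq\|Z\Delta h\|\leq1.5\|\Delta h\|.
\end{equation}
We now multiply the number of points by $B$ at an additive cost in dimension.

\begin{lemma}\label{lm:4.1}
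If there is an $(N_{0},k,K)$-rule and $BN_{0}\leq N$, then there is a $(BN_{0},\,k+Bm,\,C\eta^{-2}K)$-rule.
\end{lemma}
{\bf Proof.} Divide the inputs into $B$ consecutive batches of $N_{0}$ points. Batch $j$ uses a fresh copy ${\cal R}_{j}$ of the given rule. When this batch ends, the inputs of ${\cal R}_{j}$ together with $0$ form a set $S_{j}$, and its outputs define a mapping $f_{j}$ satisfying {\bf (A2)}. We then start a copy (SP)$_{j}$ of the procedure with these data.

A point $x$ of batch $i$ is treated as follows.

\begin{itemize}
\item Set $x_{0}=x$. For $j=1,\dots,i-1$, let $x_{j}$ be the remainder of $x_{j-1}$ in (SP)$_{j}$.
\item Pass $x_{i-1}$ to ${\cal R}_{i}$ and call its answer $y_{i-1}$.
\item For $j=i-1,\dots,1$, complete (SP)$_{j}$ with $g=y_{j}$ and call its outputs $y_{j-1}$ and $h_{j}$.
\item Set $x_{j}=0$, $y_{j}=0$, $h_{j}=0$ for $i\leq j\leq B$, and return
$$
F=(y_{0},Zh_{1},\dots,Zh_{B}).
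$$
\end{itemize}

The choice $g=y_{j}$ is admissible. Indeed, downward induction with Lemma \ref{lm:3.2} gives $\|y_{j}\|\leq6\|x_{j}\|\leq12\eta\,{\rm dist}(x_{j-1},S_{j})$.

For $j\geq i$ we have $x_{j-1}\in S_{j}$, and the assigned values are exactly those given by Step 1 of (SP)$_{j}$. This step does not alter the list of cells. After the last batch, we can thus regard every input as processed by all $B$ procedures. The same is true for the origin, for which all the values are zero.

Fix two of these points at distance $\delta>0$. Put $\delta_{j}=\|\Delta x_{j}\|$ and $\Theta=(\sum_{j}\|\Delta h_{j}\|^{2})^{1/2}$. Let $d_{j}$ and $\Gamma_{j}$ be the values of $d$ and $\Gamma$ for the pair $x_{j-1},x'_{j-1}$ in (SP)$_{j}$. We call stage $j$ near or far according to this pair.

By Lemma \ref{lm:3.3}(a), $\delta_{j}^{2}\leq(1+1/N)^{B}\delta^{2}\leq3\delta^{2}$. Hence
$$
\sum_{j=1}^{B}\Gamma_{j}=\delta^{2}-\delta_{B}^{2}+\frac{1}{N}\sum_{j=1}^{B}\delta_{j-1}^{2}\leq4\delta^{2}.
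$$
Summing Lemma \ref{lm:3.3}(b) over $j$ and using $y_{B}=y'_{B}=0$, we obtain
\begin{equation}\label{eq:4.2}
\|\Delta y_{0}\|^{2}+C_{1}^{-1}\Theta^{2}\leq4C_{1}\eta^{-2}\delta^{2}.
\end{equation}
We will show that
\begin{equation}\label{eq:4.3}
\|\Delta y_{0}\|+(\sqrt{C_{1}}+20)\Theta\geq\eta\delta/K.
\end{equation}
This is clear if $C_{1}\Theta^{2}\geq\eta^{2}\delta^{2}$, so suppose that
\begin{equation}\label{eq:4.4}
C_{1}\Theta^{2}<\eta^{2}\delta^{2}.
\end{equation}
Let $l$ be the first far stage. It exists because $d_{B}=0$. We claim that $\delta_{l-1}\geq\eta\delta$. This is trivial for $l=1$, so let $l\geq2$.

Put $a_{j}=\eta d_{j}$. Since $0\in S_{j+1}$, Lemma \ref{lm:3.2} gives $d_{j+1}\leq2a_{j}$, and hence $a_{j+1}\leq a_{j}/2$. For $j<l$, nearness and Lemma \ref{lm:3.3}(e) give
\begin{equation}\label{eq:4.5}
a_{j}>50\eta\delta_{j-1},\qquad
\delta_{j}^{2}+C_{1}\|\Delta h_{j}\|^{2}\geq\frac{a_{j}^{2}\delta_{j-1}^{2}}{a_{j}^{2}+2\delta_{j-1}^{2}}\geq\delta_{j-1}^{2}-\frac{18\delta^{4}}{a_{j}^{2}}.
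\end{equation}

We first prove by induction that $\delta_{j}\geq\delta/2$ for $0\leq j\leq l-2$. Let $1\leq j\leq l-2$ and $\delta_{j-1}\geq\delta/2$. Then $a_{j}\geq25\eta\delta$, so $C_{1}\Theta^{2}\leq a_{j}^{2}/625$ by (\ref{eq:4.4}). Stage $j+1$ is near, so $\delta_{j}<d_{j+1}/50\leq a_{j}/25$. Now (\ref{eq:4.5}) gives
$$
\frac{\delta_{j-1}^{2}}{a_{j}^{2}+2\delta_{j-1}^{2}}\leq\frac{2}{625},\qquad\mbox{whence}\qquad a_{j}^{2}\geq310\delta_{j-1}^{2}\geq77\delta^{2}.
$$
Sum (\ref{eq:4.5}) over the stages $1,\dots,j$ and use the geometric decrease of the numbers $a_{i}$. This yields
$$
\delta_{j}^{2}\geq\delta^{2}-24\delta^{4}/a_{j}^{2}-C_{1}\Theta^{2}\geq\delta^{2}/4,
$$
which completes the induction.

For $j=l-1$, the middle expression in the second relation of (\ref{eq:4.5}) is at least $800\eta^{2}\delta_{l-2}^{2}\geq200\eta^{2}\delta^{2}$. In view of (\ref{eq:4.4}), this proves the claim $\delta_{l-1}\geq\eta\delta$.

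Apply Lemma \ref{lm:3.3}(d) at stage $l$ and Lemma \ref{lm:3.3}(c) at the earlier stages. We obtain
$$
\eta\delta/K\leq\|\Delta y_{l-1}\|+20\Theta,\qquad\|\Delta y_{l-1}\|^{2}\leq\|\Delta y_{0}\|^{2}+C_{1}\Theta^{2},
$$
and (\ref{eq:4.3}) follows.

Relations (\ref{eq:4.1})--(\ref{eq:4.3}) show that $\eta\delta/(CK)\leq\|\Delta F\|\leq C\delta/\eta$. Multiplying $F$ by $\eta/C$ gives the desired rule. For $\delta=0$, estimate (\ref{eq:4.2}) is still valid and gives $\Delta F=0$. \QED

\begin{theorem}\label{thm:4.1}
For all integers $q\geq1$ and $B\geq2$ and for $N=B^{q}$, there exists an $(N,k,K)$-rule with
$$
k\leq Cq^{3}B^{3}\ln N,\qquad K\leq\left(2^{q}\ln(3N)\right)^{Cq}.
$$
\end{theorem}
{\bf Proof.} The assignment $y^{1}=\|x^{1}\|$ is a $(1,1,1)$-rule. After $q$ applications of Lemma \ref{lm:4.1} we have $k=1+qBm$ and $K=(C\eta^{-2})^{q}$, where $\eta^{-1}=100\cdot20^{q+1}\ln(3N)$. \QED

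Taking $q$ of order $(\ln N)^{1/3}$ makes both the dimension and the distortion at most $\exp(C(\ln N)^{2/3})=N^{o(1)}$.

\section{Application to Equations and Variational Inequalities}\label{sc:5}

We first show that the outputs of a rule are values of a well-conditioned mapping of the whole space, although they lie in a subspace. The derivatives of this mapping at the inputs can be made uninformative. Let $k=\lfloor n/2\rfloor$, write $\mathbb{R}^{n}=\mathbb{R}^{n-k}\times\mathbb{R}^{k}$, and fix a unit vector $e\in\mathbb{R}^{n-k}$.

\begin{lemma}\label{lm:5.1}
Let $N+1\leq\exp(n/50)$, and let the points $x^{t}\in\mathbb{R}^{n}$, $y^{t}\in\mathbb{R}^{k}$, $t=0,\dots,N$, satisfy (\ref{eq:2.3}) with $K\geq 1$. Then there is a mapping $G$ satisfying {\bf (A1)} with $\kappa=36K$ such that, for each $t$,
\begin{equation}\label{eq:5.1}
G(x)=(e,y^{t})+x-x^{t}\quad\mbox{in a neighborhood of }x^{t}.
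\end{equation}
\end{lemma}
{\bf Proof.} We may suppose that the points are distinct. By Proposition \ref{pro:2.1}(b) and the union bound, there is a rotation $Q\in SO(n)$ such that the points $(a^{t},b^{t})=Qx^{t}$ satisfy
$$
\|a^{s}-a^{t}\|\geq0.5\|x^{s}-x^{t}\|\quad\forall s,t.
$$
The correspondence $a^{t}\mapsto y^{t}-b^{t}$ is then $4$-Lipschitz, and $y^{t}\mapsto a^{t}$ is $K$-Lipschitz.

Extend each of them by constants to sufficiently small balls about its finitely many arguments. Then extend it to the whole space by Proposition \ref{pro:2.1}(a) and mollify at a smaller radius. We obtain infinitely differentiable extensions $\psi_{1}$ and $\psi_{2}$ with Lipschitz constants $5$ and $2K$. They are constant near each $a^{t}$ and each $y^{t}$, respectively.

Let $G_{0}$ be the rotation $Q$ followed by the two shears
$$
(a,b)\mapsto(a,\,b+\psi_{1}(a)),\qquad(a,b)\mapsto(a-\psi_{2}(b)+e,\,b).
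$$
The first shear and its inverse are $6$-Lipschitz. The second one and its inverse are $3K$-Lipschitz. Near $x^{t}$ we have $G_{0}(x)=(e,y^{t})+Q(x-x^{t})$.

It remains to remove $Q$ from these germs. Write $Q^{-1}=\exp(\Omega)$ with a skew-symmetric matrix $\Omega$, and take disjoint balls of radius $r$ about the points $x^{t}$. Choose a smooth function $\chi$ on $[0,\infty)$ that equals $1$ near $0$, vanishes on $[r/2,\infty)$, and satisfies $|s\chi'(s)|\,\|\Omega\|\leq1$. A sufficiently slowly varying function of $\ln s$ will do. Set
$$
V(x)=x^{t}+\exp\left(\chi(\|x-x^{t}\|)\Omega\right)(x-x^{t})
$$
in the ball about $x^{t}$, and $V(x)=x$ outside the balls. The Jacobian of $V$ has norm at most $2$. So does that of $V^{-1}$, which is given by the same formula with $-\Omega$. The mapping $G=G_{0}\circ V$ has all the required properties. \QED

We can now prove the main result.

\begin{theorem}\label{thm:5.1}
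There are absolute constants $C_{2}$ and $n_{0}$ with the following property. Let $n\geq n_{0}$, let $p$ be an integer with $1\leq p\leq\ln n$, and let
$$
\kappa\geq(2^{p}\ln n)^{C_{2}p}.
$$
Then, for every deterministic method, there is a mapping $G$ satisfying {\bf (A1)} such that the points generated by the method satisfy
$$
\|G(x^{t})\|\geq\|G(x^{0})\|=1\quad\mbox{for all }\ t\leq n^{p}.
$$
\end{theorem}
{\bf Proof.} Apply Theorem \ref{thm:4.1} with $B=\lceil n^{1/4}\rceil$ and $q=4p$. Then $N\geq n^{p}$ and $\ln N\leq C\ln^{2}n$. For large $n$ we have $N+1\leq\exp(n/50)$, and the dimension of the rule is at most $Cn^{3/4}\ln^{5}n\leq\lfloor n/2\rfloor$. Adding zero coordinates, we may take it equal to $k=\lfloor n/2\rfloor$. For a suitable $C_{2}$, the distortion satisfies $36K\leq\kappa$.

Regard $\mathbb{R}^{n}$ as a subspace of $H$ and run the method. Pass each new point $x^{t}$ to the rule, obtain $y^{t}$, and give the method the germ (\ref{eq:5.1}), starting with $y^{0}=0$.

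After $N$ steps, Lemma \ref{lm:5.1} provides one mapping $G$ that satisfies {\bf (A1)} and has all these germs. Being deterministic, the method generates the same points when it is applied to $G$. Finally, $\|G(x^{t})\|^{2}=1+\|y^{t}\|^{2}$. \QED

For each fixed $p$, the required value of $\kappa$ is a power of $\ln n$. Hence no deterministic method can guarantee any decrease of the gap function within a number of evaluations polynomial in $n$ and $\kappa$, despite (\ref{eq:2.2}). For $\kappa=n$ we can take $p$ of order $\sqrt{\ln n}$, which gives the bound $n^{\Omega(\sqrt{\ln n})}$.

The bound carries over to every wider class of problems. Examples are Lipschitz equations with uniformly non-singular generalized Jacobians, and variational inequalities with a Lipschitz mapping and a single-valued Lipschitz solution map. Also, (\ref{eq:2.1}) implies
$$
\langle G(x)-G(x'),x-x'\rangle\geq-\kappa\|G(x)-G(x')\|^{2}.
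$$
Thus no deterministic method for Lipschitz cohypomonotone equations has complexity polynomial in the dimension and the two moduli.

\section{Problems of Polynomial Complexity}\label{sc:6}

For comparison, we record two elementary upper bounds. Under (\ref{eq:2.1}) alone, the solution lies within distance $\kappa\|G(x)\|$ from $x$. A search over a net of mesh $\|G(x)\|/(2\kappa)$ in this ball halves the residual with at most $(1+4\kappa^{2})^{n}$ evaluations.

The dependence on $n$ disappears if the angle between $x-x'$ and $G(x)-G(x')$ stays away from $\pi$.

\medskip
{\bf (A3)} {\em There is a number $\sigma\in(0,1]$ such that, for all $x,x'$,}
$$
\langle G(x)-G(x'),x-x'\rangle\geq-\sqrt{1-\sigma^{2}}\,\|G(x)-G(x')\|\,\|x-x'\|.
$$

Monotonicity is the case $\sigma=1$. The next assertion is a quantitative form of the classical method of continuity. It needs no differentiability.

\begin{proposition}\label{pro:6.1}
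If (\ref{eq:2.1}) and {\bf (A3)} hold with known $\kappa$ and $\sigma$, then a deterministic method halves the residual with at most $2(3\kappa^{2})^{7/\sigma}$ evaluations of $G$.
\end{proposition}
{\bf Proof.} For $t\geq0$ put $G_{t}=G+tI$ and $\nu(t)=\sigma\max\{t,1/\kappa\}$. The assumptions give
$$
\|G_{t}(x)-G_{t}(x')\|\geq\nu(t)\|x-x'\|.
$$
Let $t_{0}=2\kappa$ and $t_{j+1}=\max\{0,t_{j}-\nu(t_{j})/5\}$. While $t_{j+1}>0$, the value $t_{j}+1/\kappa$ is multiplied by at most $1-\sigma/10$ at each step. Hence $t_{J}=0$ for some $J\leq1+10\sigma^{-1}\ln(3\kappa^{2})$.

We construct procedures ${\cal P}_{j}$ that, given any $x$ and $b$, halve $\|G_{t_{j}}(x)-b\|$ with $2^{j}$ evaluations. Procedure ${\cal P}_{0}$ returns $x^{+}=(b-G(x))/t_{0}$. The new residual is $G(x^{+})-G(x)$, and its norm is at most $\kappa\|x^{+}-x\|=0.5\|G_{t_{0}}(x)-b\|$.

Procedure ${\cal P}_{j+1}$ applies ${\cal P}_{j}$ twice with the right-hand side $b'=b+(t_{j}-t_{j+1})x$. Put $r=\|G_{t_{j+1}}(x)-b\|=\|G_{t_{j}}(x)-b'\|$. The result $x^{+}$ satisfies $\|G_{t_{j}}(x^{+})-b'\|\leq r/4$, and hence $\|x^{+}-x\|\leq1.25r/\nu(t_{j})$. Therefore
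$$
\|G_{t_{j+1}}(x^{+})-b\|\leq r/4+(t_{j}-t_{j+1})\|x^{+}-x\|\leq r/2.
$$
It remains to apply ${\cal P}_{J}$ with $b=0$. \QED

\section{Conclusions}

A unique solution, a global error bound, and uniformly non-singular Jacobians ensure convergence of descent methods for the gap function. We proved that they do not give polynomial complexity for any deterministic method. An efficiency estimate needs a further assumption, such as a bound on the variation of derivatives or some form of monotonicity. The proof also yields a deterministic online dimension reduction with subpolynomial dimension and distortion at arbitrary aspect ratio.

Two questions remain open. Our bound is superpolynomial but not exponential, so it does not match the net search of Section \ref{sc:6}. Also, the hard mapping is constructed after the method has been fixed, so the theorem says nothing about randomized methods.

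\begin{thebibliography}{99}

\bibitem{Arv98} W.~Arveson, Subalgebras of $C^{*}$-algebras III: Multivariable operator theory, Acta Math. 181 (1998), 159--228.

\bibitem{AGLP89} B.~Awerbuch, A.V.~Goldberg, M.~Luby, S.A.~Plotkin, Network decomposition and locality in distributed computation, Proc. FOCS, 1989.

\bibitem{BDDW08} R.~Baraniuk, M.~Davenport, R.~DeVore, M.~Wakin, A simple proof of the restricted isometry property for random matrices, Constr. Approx. 28 (2008), 253--263.

\bibitem{BS80} J.L.~Bentley, J.B.~Saxe, Decomposable searching problems I: Static-to-dynamic transformation, J. Algorithms 1 (1980), 301--358.

\bibitem{BFT24} S.~Bhore, A.~Filtser, C.D.~T\'oth, Online duet between metric embeddings and minimum-weight perfect matchings, Proc. SODA, 2024.

\bibitem{DG03} S.~Dasgupta, A.~Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures Algorithms 22 (2003), 60--65.

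\bibitem{FP03} F.~Facchinei, J.-S.~Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

\bibitem{Fuk92} M.~Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992), 99--110.

\bibitem{HW13} M.~Hardt, D.P.~Woodruff, How robust are linear sketches to adaptive inputs?, Proc. STOC, 2013.

\bibitem{HPV89} M.D.~Hirsch, C.H.~Papadimitriou, S.A.~Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379--416.

\bibitem{IMSZ10} P.~Indyk, A.~Magen, A.~Sidiropoulos, A.~Zouzias, Online embeddings, Proc. APPROX--RANDOM, 2010.

\bibitem{JL84} W.B.~Johnson, J.~Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984), 189--206.

\bibitem{JKLSZ23} M.I.~Jordan, G.~Kornowski, T.~Lin, O.~Shamir, M.~Zampetakis, Deterministic nonsmooth nonconvex optimization, Proc. COLT, 2023.

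\bibitem{Kir34} M.D.~Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934), 77--108.

\bibitem{Kle55} V.L.~Klee, Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955), 30--45.

\bibitem{Kon18} I.V.~Konnov, A simple adaptive step-size choice for iterative optimization methods, arXiv:1802.00339, 2018.

\bibitem{KS22} G.~Kornowski, O.~Shamir, Oracle complexity in nonsmooth nonconvex optimization, J. Mach. Learn. Res. 23 (2022).

\bibitem{LN05} J.R.~Lee, A.~Naor, Extending Lipschitz functions via random metric partitions, Invent. Math. 160 (2005), 59--95.

\bibitem{MMMR18} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, I.~Razenshteyn, Nonlinear dimension reduction via outer bi-Lipschitz extensions, Proc. STOC, 2018.

\bibitem{Nas54} J.~Nash, $C^{1}$ isometric imbeddings, Ann. of Math. 60 (1954), 383--396.

\bibitem{Nes07} Yu.~Nesterov, Modified Gauss--Newton scheme with worst case guarantees for global performance, Optim. Methods Softw. 22 (2007), 469--483.

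\bibitem{NR20} I.~Newman, Y.~Rabinovich, Online embedding of metrics, Proc. SWAT, 2020.

\bibitem{OTL26} H.~Ou, A.~Themelis, P.~Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936, 2026.

\bibitem{Rob80} S.M.~Robinson, Strongly regular generalized equations, Math. Oper. Res. 5 (1980), 43--62.

\bibitem{Sik84} K.~Sikorski, Optimal solution of nonlinear equations satisfying a Lipschitz condition, Numer. Math. 43 (1984), 225--240.

\end{thebibliography}

\end{document}
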